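\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\gD}{g_{\mathrm{D}}}
\newcommand{\gA}{g_{\mathrm{A}}}
\newcommand{\gth}{\gamma_{\mathrm{th}}}

\begin{document}

\title{Convergence of Wireless Federated Learning under Digital and Analog Transmissions: A Three-Inequality Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yao, Xu, Yang, You, Bennis, and Poor compared digital and analog uplinks for federated learning (FL) through two bounds on the optimality gap. We give a short, self-contained proof of these bounds. One application of the Cauchy--Schwarz inequality splits the effect of the uplink into a channel factor and a data factor, and the mean of the channel factor is exactly the ``virtual sum weight'' in the bounds. Each theorem then follows by inserting three inequalities into one expanded square. The digital bound is obtained as originally stated. The analog bound is false as printed: its noise term needs a normalization, and its range of learning rates is too large when the link is nearly ideal. With the noise normalized, we prove it with its original constants on exactly the range where it is valid, and give a counterexample at every remaining learning rate.
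\end{abstract}

\begin{IEEEkeywords}
Federated learning (FL), digital transmission, over-the-air computation (AirComp), optimality gap.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{hen} a model is trained across a wireless network by federated learning (FL), the parameter server (PS) never sees the true gradient. It sees an estimate distorted by device sampling and by the uplink. A convergence bound translates this distortion into learning performance, and so provides a basis for choosing between uplink designs.

For digital uplinks, the effect of packet errors was studied in \cite{chen}, and that of stochastic quantization in \cite{zheng,wang}. For analog uplinks with over-the-air computation (AirComp), truncated channel inversion was developed in \cite{zhu} and analyzed under imperfect channel state information (CSI) in \cite{csi}. Yao \emph{et al.} \cite{yao,icc} placed both designs in one framework. Their main results, Theorems~1 and~2 of \cite{yao}, bound the optimality gap in terms of a \emph{virtual sum weight}. The proof introduces an auxiliary noiseless iterate, splits the error three times in succession, and expands a gradient-dissimilarity term in order to cancel part of it. The required moments are imported from \cite{zheng,wang,csi}. Among later works, \cite{abrar} treats both uplinks using projected updates and bounded gradients, and \cite{dahl} derives mean-square convergence for unbiased aggregation with a small learning rate.

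The closest short arguments come from the theory of stochastic gradient descent (SGD). There one expands the squared distance to the optimum and sums a geometric series \cite{bach,needell,gower}, and we use the same outline. The general theorem of \cite{gower} first requires an expected-smoothness constant, which that work evaluates from the joint law of the sampling weights. The joint law is avoided in \cite[Prop.~2]{khaled}, at the price of a maximum over devices. The digital bound is within reach of these methods, and our proof of it is the classical argument with the intermediate constants removed. The analog bound is more delicate, because it allows learning rates above $1/L$ for $L$-smooth losses. Such rates lie outside the theorem of \cite{gower}, and are treated for SGD in \cite{cortild} by a Lyapunov analysis.

This paper makes the following contributions.
\begin{itemize}
\item We prove both bounds from one expanded square and three inequalities. The key step is a Cauchy--Schwarz factorization, of the kind used to bound aggregation bias in \cite{fednova,rodio}, applied here to each realization of the channel. No auxiliary iterate, dissimilarity term, gradient bound, or joint sampling probability is needed.
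\item We determine exactly when the analog bound holds. The argument in \cite[App.~C]{yao} yields it only with the virtual sum weight increased by one. A single use of the parallelogram law recovers the printed weight, under one further condition on the learning rate. We show that this condition cannot be weakened.
\end{itemize}

Section~II sets up the model, and Section~III collects the assumptions and two lemmas. Section~IV states and discusses the theorems, and Section~V concludes. The appendices contain the proofs.

\emph{Notation:} Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\Re$ is the real part. Sums over $k$ run from $1$ to $K$. We write $\E_m$ for expectation given everything before round $m$, and $\mathrm{E}_1(x)=\int_x^\infty t^{-1}e^{-t}\,\mathrm{d}t$.

\section{System Model and Communication Framework}

We use the model of \cite{yao}, written so that each link appears as a single random gain.

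\subsection{Federated Learning Model}

Device $k$ has a loss $F_k:\mathbb{R}^d\to\mathbb{R}$ with minimizer $\w_k^*$ and a weight $\alpha_k>0$, where $\sum_k\alpha_k=1$. The global loss $F=\sum_k\alpha_kF_k$ has minimizer $\w^*$. In round $m$, the PS holds the model $\w_m$ and samples $N$ of the $K$ devices. The indicator $\chi_k$ that device $k$ is sampled has mean $r_k\in(0,1]$. From the local gradients $\g_k=\nabla F_k(\w_m)$, the uplink produces an estimate $\hat\g$ of $\g=\nabla F(\w_m)=\sum_k\alpha_k\g_k$, and the PS sets
\begin{equation}
\w_{m+1}=\w_m-\eta\hat\g .
\end{equation}
The round index is suppressed on $\g_k$, $\g$, and $\hat\g$. In each round, the sampling, the fading, the quantizer randomness, and the receiver noise are independent of one another and of the past.

\subsection{Uplink Transmission Models}

\subsubsection{Digital Transmission}
Let $\tau_0\le\dots\le\tau_{2^b-1}$ be equally spaced levels running from the smallest to the largest modulus of an entry of $\g_k$. The quantizer $\mathcal{Q}$ keeps the sign of each entry. It rounds a modulus $u\in[\tau_i,\tau_{i+1})$ up with probability $(u-\tau_i)/(\tau_{i+1}-\tau_i)$, and down otherwise. The packet of device $k$ is decoded with probability $p_k\in(0,1]$, whose closed form is not needed here. The estimate is
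\begin{equation}\label{eq:dig}
\hat\g=\sum_k\alpha_ks_k\mathcal{Q}(\g_k),\qquad
s_k=\frac{\chi_k}{p_kr_k}\,\mathbf{1}\{\text{packet $k$ is decoded}\}.
\end{equation}

\subsubsection{Analog Transmission}
The channel of device $k$ is $d_k^{-\alpha/2}h_k$, where $d_k$ is its distance to the PS, $\alpha$ is the path-loss exponent, and $h_k=\rho\hat h_k+\sqrt{1-\rho^2}\,v_k$. The channel estimate $\hat h_k$ and the error $v_k$ are independent $\mathcal{CN}(0,1)$ variables, and $\rho\in(0,1]$. Fix a threshold $\gth>0$ and a scale $\zeta>0$, and let $\lambda=e^{\gth}/\rho$. A sampled device with $|\hat h_k|^2\ge\gth$ sends $\zeta\lambda\alpha_kd_k^{\alpha/2}\g_k/(r_k\hat h_k)$, and all other devices are silent. The PS receives the faded sum plus circularly symmetric Gaussian noise $\mathbf{z}$, takes the real part, and divides by $\zeta$. This gives
\begin{equation}\label{eq:ana}
\hat\g=\sum_k\alpha_ks_k\g_k+\bar{\mathbf{z}},\qquad
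s_k=\frac{\lambda\chi_k}{r_k}\,\Re\Big(\frac{h_k}{\hat h_k}\Big)\mathbf{1}\{|\hat h_k|^2\ge\gth\},
\end{equation}
where $\bar{\mathbf{z}}=\Re(\mathbf{z})/\zeta$. We write $\varphi=\E\|\bar{\mathbf{z}}\|^2$.

Our results hold for every $\zeta>0$. For a peak power $P_{\max}$ and a gradient level $\gamma$, the choice in \cite{yao} is
\begin{equation}\label{eq:zeta}
\zeta=\frac{\rho\sqrt{P_{\max}\gth}}{\gamma e^{\gth}}\min_k\frac{r_k}{\alpha_kd_k^{\alpha/2}},
\qquad\text{so that}\qquad
\varphi=\frac{\E\|\mathbf{z}\|^2\,\gamma^2e^{2\gth}}{2P_{\max}\rho^2\gth}\max_k\frac{\alpha_k^2d_k^{\alpha}}{r_k^2}.
\end{equation}
This is the constant $\varphi(\mathbf{r},\gth)$ of \cite{yao} when the noise power $BN_0$ used there is read as $\E\|\mathbf{z}\|^2$; see Remark~\ref{rem:noise}.

\section{Preliminaries}

\subsection{Assumptions}

The following assumptions are all taken from \cite{yao}, the last from its Appendix~B.

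\emph{Assumption 1:} Each $F_k$ is $\mu$-strongly convex, with $\mu>0$.

\emph{Assumption 2:} Each $\nabla F_k$ is $L$-Lipschitz.

\emph{Assumption 3:} $\|\w_k^*-\w^*\|\le\delta$ for every $k$.

\emph{Assumption 4 (digital case only):} $\frac d4(\tau_{2^b-1}-\tau_0)^2\le\Delta^2$ for every device and round. We put $\phi(b)=\Delta^2/(2^b-1)^2$.

Averaging over $k$ shows that $F$ also satisfies Assumptions 1 and 2. Thus $\mu\le L$, and for all $\mathbf{u},\mathbf{v}$,
\begin{equation}\label{eq:sandwich}
\frac{\mu}{2}\|\mathbf{u}-\mathbf{v}\|^2\le F(\mathbf{u})-F(\mathbf{v})-\nabla F(\mathbf{v})^T(\mathbf{u}-\mathbf{v})\le\frac{L}{2}\|\mathbf{u}-\mathbf{v}\|^2 .
\end{equation}

In \cite{yao}, all gradients are further assumed to have norm at most $\gamma$. On the whole of $\mathbb{R}^d$ this contradicts strong convexity \cite{nguyen,abrar}, and we do not assume it. Its only role in \cite{yao} is in choosing $\zeta$: the choice \eqref{eq:zeta} respects the peak power in any round whose gradients have norm at most $\gamma$.

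\subsection{Preliminary Lemmas}

The virtual sum weights of \cite{yao} are
\begin{equation}
\gD=\sum_k\frac{\alpha_k}{p_kr_k}\ge1,\qquad
\gA=\sum_k\frac{\alpha_kc}{r_k}-1>0,\qquad\text{where}\quad
c=e^{\gth}+\frac{(1-\rho^2)\mathrm{E}_1(\gth)e^{2\gth}}{2\rho^2}.
\end{equation}
The first lemma identifies $\gD$ as an average second moment and $\gA$ as an average variance. The underlying moments are known \cite{zheng,wang,csi}, and we rederive them.

\begin{lemma}\label{lem:mom}
For both uplinks, $\E s_k=1$ and $\E_m\hat\g=\g$. For the digital uplink,
\[
\E\sum_k\alpha_ks_k^2=\gD\qquad\text{and}\qquad \E_m\|\mathcal{Q}(\g_k)\|^2\le\|\g_k\|^2+\phi(b).
\]
For the analog uplink, $\E\sum_k\alpha_k(s_k-1)^2=\gA$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lem}.
\end{IEEEproof}

The second lemma is a form of a textbook inequality \cite[Thm.~2.1.12]{nesterov}. It is needed only in the analog case.

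\begin{lemma}\label{lem:co}
For any $\w$, the vectors $\e=\w-\w^*$ and $\g=\nabla F(\w)$ satisfy
$2\g^T\e\ge\mu\|\e\|^2+\frac{2L-\mu}{L^2}\|\g\|^2$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lem}.
\end{IEEEproof}

\section{Convergence Analysis}

\subsection{Main Results}

Let $x_m=\E\|\w_m-\w^*\|^2$, assume $x_0<\infty$, and put $q(\kappa)=1-\eta\mu+2\eta^2L^2\kappa$.

\begin{theorem}[Digital Transmission]\label{thm:dig}
Under Assumptions 1--4, if $0<\eta<\mu/(2L^2\gD)$, then for all $m\ge0$,
\begin{equation}\label{eq:thmD}
\E F(\w_{m+1})-F(\w^*)\le\frac L2\,q(\gD)^{m+1}x_0+\frac{\eta\big(L\phi(b)+2L^3\delta^2\big)\gD}{2\mu-4\eta L^2\gD}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:dig}.
\end{IEEEproof}

\begin{theorem}[Analog Transmission]\label{thm:ana}
Let $0<\eta<\mu/(2L^2\gA)$, and put
\[
\varepsilon=\eta L^2(1-\gA)-(2L-\mu).
\]
(a) Under Assumptions 1--3, if $\varepsilon\le0$, then for all $m\ge0$,
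\begin{equation}\label{eq:thmA}
\E F(\w_{m+1})-F(\w^*)\le\frac L2\,q(\gA)^{m+1}x_0+\frac{\eta\big(L\varphi+2L^3\delta^2\gA\big)}{2\mu-4\eta L^2\gA}.
\end{equation}
(b) If $\varepsilon>0$, there is a system with the same $\mu$, $L$, $\gA$, and $\eta$ that satisfies Assumptions 1--3 and violates \eqref{eq:thmA}.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ana}.
\end{IEEEproof}

The statements in \cite{yao} also admit the upper endpoint for $\eta$. There the denominators vanish and the bounds are infinite. (If the numerator in \eqref{eq:thmD} vanishes as well, \eqref{eq:rec} below gives the bound with the last term equal to zero.)

Both proofs rest on the same two facts. Fix a round, and write $\e=\w_m-\w^*$ and $S=\sum_k\alpha_k\|\g_k\|^2$. First, since $\E_m\hat\g=\g$,
\begin{equation}\label{eq:square}
\E_m\|\w_{m+1}-\w^*\|^2=\|\e\|^2-2\eta\,\g^T\e+\eta^2\,\E_m\|\hat\g\|^2 .
\end{equation}
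Second, for any real $a_k$ and vectors $\mathbf{u}_k$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Big\|\sum_k\alpha_ka_k\mathbf{u}_k\Big\|^2\le\Big(\sum_k\alpha_ka_k^2\Big)\Big(\sum_k\alpha_k\|\mathbf{u}_k\|^2\Big).
\end{equation}
We take $a_k=s_k$ or $a_k=s_k-1$, so that the first factor has mean $\gD$ or $\gA$, however the devices are correlated. Table~\ref{tab} lists the three inequalities that are inserted into \eqref{eq:square}. In the analog case their $\|\g\|^2$ terms add up to a multiple of $\varepsilon$, which explains the extra condition.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.5}
\centering
\caption{The Three Inequalities Behind Each Theorem}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
 & Digital & Analog\\ \hline
Channel & $\E_m\|\hat\g\|^2\le\gD S+\gD\phi(b)$ & $\E_m\|\hat\g\|^2\le\gA S+\varphi+\|\g\|^2$\\ \hline
Data & $S\le2L^2(\|\e\|^2+\delta^2)$ & $S\le2L^2(\|\e\|^2+\delta^2)-\|\g\|^2$\\ \hline
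Convexity & $2\g^T\e\ge\mu\|\e\|^2$ & $2\g^T\e\ge\mu\|\e\|^2+\frac{2L-\mu}{L^2}\|\g\|^2$\\ \hline
\end{tabular}
\end{table}

\begin{corollary}
Under Theorem~\ref{thm:dig} or Theorem~\ref{thm:ana}(a), the limit superior of the optimality gap is at most the last term of \eqref{eq:thmD} or \eqref{eq:thmA}, respectively. For the choice of $\zeta$ that \cite{yao} makes under an average power budget $P_{\mathrm{ave}}$, Theorem~\ref{thm:ana}(a) holds with $P_{\max}\gth$ replaced by $P_{\mathrm{ave}}/\mathrm{E}_1(\gth)$ in \eqref{eq:zeta}.
\end{corollary}
\begin{IEEEproof}
The proofs show that $0\le q<1$, so the first term of each bound tends to zero. The second claim holds because $\zeta$ is arbitrary in Theorem~\ref{thm:ana}(a).
\end{IEEEproof}

\subsection{Discussion of the Analog Bound}

\begin{remark}
The condition $\varepsilon\le0$ is absent from \cite{yao}, but it matters only for large learning rates on nearly ideal links. It holds whenever $\eta\le1/L$. It also follows from $\eta<\mu/(2L^2\gA)$ whenever $\gA\ge\mu/(4L-\mu)$, and in particular whenever $\gA\ge1/3$. Since $\gA\ge e^{\gth}-1$, every threshold $\gth\ge\ln(4/3)$ suffices, including the default value $0.5$ in the experiments of \cite{yao}.
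\end{remark}

\begin{remark}
Carrying out the substitutions in \cite[App.~C]{yao} gives \eqref{eq:thmA} with $\gA+1$ in place of $\gA$. Our proof covers this reading too. It uses $\gA$ only through the upper bound \eqref{eq:A1}, so $\gA$ may be replaced throughout by any larger number. For $\gA+1$, the condition $\varepsilon\le0$ is automatic.
\end{remark}

\begin{remark}\label{rem:noise}
In \cite{yao}, the noise is modeled as $\mathbf{z}\sim\mathcal{CN}(\mathbf{0},BN_0\mathbf{I})$, but $\varphi$ is computed with $\E\|\mathbf{z}\|^2=BN_0$. If the covariance is taken literally, the printed $\varphi$ must be multiplied by $d$. This factor cannot be avoided. For $K=1$, $F(\w)=\frac L2\|\w\|^2$, and $\w_0=\mathbf{0}$, the gap after one round is $\frac L2\eta^2\E\|\bar{\mathbf{z}}\|^2$. It grows linearly in $d$, while the printed bound does not depend on $d$. Our definition of $\varphi$ is correct under either convention.
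\end{remark}

\section{Conclusion}

The digital and analog convergence bounds of \cite{yao} follow from one expanded square once the Cauchy--Schwarz inequality has separated the channel from the data. The digital bound holds as stated. With $\varphi$ equal to the energy of the effective noise, the analog bound is valid within its stated range of learning rates exactly when $\eta L^2(1-\gA)\le2L-\mu$.

\appendices

\section{Proofs of Lemmas \ref{lem:mom} and \ref{lem:co}}\label{app:lem}

\emph{Lemma~\ref{lem:mom}:} The digital gain equals $1/(p_kr_k)$ with probability $p_kr_k$ and is zero otherwise. Hence $\E s_k=1$ and $\E s_k^2=1/(p_kr_k)$. A rounded modulus $u$ has mean $u$ and variance $(\tau_{i+1}-u)(u-\tau_i)\le(\tau_{i+1}-\tau_i)^2/4$. By Assumption~4, the $d$ variances sum to at most $\phi(b)$.

For the analog gain, $t=|\hat h_k|^2$ has density $e^{-t}$. Given $\hat h_k$, the variable $\Re(h_k/\hat h_k)=\rho+\sqrt{1-\rho^2}\,\Re(v_k/\hat h_k)$ has mean $\rho$ and variance $(1-\rho^2)/(2t)$. Therefore
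\[
\E s_k=\lambda\rho e^{-\gth}=1,\qquad
\E s_k^2=\frac{\lambda^2}{r_k}\int_{\gth}^\infty\Big(\rho^2+\frac{1-\rho^2}{2t}\Big)e^{-t}\,\mathrm{d}t=\frac{c}{r_k},
\]
and $\E(s_k-1)^2=c/r_k-1$. Averaging with the weights $\alpha_k$ gives $\gD$ and $\gA$. Finally, $\E_m\hat\g=\g$ follows from \eqref{eq:dig} and \eqref{eq:ana} by independence. \hfill$\square$

\emph{Lemma~\ref{lem:co}:} We include the standard derivation. For any $\mathbf{y}$, use \eqref{eq:sandwich} to bound $F(\w-\mathbf{y})$ below from $\w^*$ and above from $\w$, and to bound $F(\w^*+\mathbf{y})$ below from $\w$ and above from $\w^*$. Adding the two comparisons cancels the function values and leaves
\[
\mu\|\e-\mathbf{y}\|^2+\g^T(2\mathbf{y}-\e)\le L\|\mathbf{y}\|^2 .
\]
With $\mathbf{a}=\g-\mu\e$, this reads $2\mathbf{a}^T\mathbf{y}-(L-\mu)\|\mathbf{y}\|^2\le\mathbf{a}^T\e$. If $L=\mu$, it forces $\mathbf{a}=\mathbf{0}$. Otherwise take $\mathbf{y}=\mathbf{a}/(L-\mu)$. In both cases $\|\mathbf{a}\|^2\le(L-\mu)\mathbf{a}^T\e$, that is, $(L+\mu)\g^T\e\ge\mu L\|\e\|^2+\|\g\|^2$. Since $\|\e\|\ge\|\g\|/L$,
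\[
2\g^T\e-\mu\|\e\|^2\ge\frac{\mu(L-\mu)\|\e\|^2+2\|\g\|^2}{L+\mu}\ge\frac{2L-\mu}{L^2}\|\g\|^2 .\tag*{$\square$}
\]

\section{Proof of Theorem \ref{thm:dig}}\label{app:dig}

Apply \eqref{eq:cs} with $a_k=s_k$ and $\mathbf{u}_k=\mathcal{Q}(\g_k)$. The two factors are independent given the past, so Lemma~\ref{lem:mom} gives
\[
\E_m\|\hat\g\|^2\le\gD\big(S+\phi(b)\big).
\]
Since $\|\g_k\|\le L\|\w_m-\w_k^*\|\le L(\|\e\|+\delta)$, we have $S\le2L^2(\|\e\|^2+\delta^2)$. The lower bound in \eqref{eq:sandwich} and $F(\w^*)\le F(\w_m)$ give $2\g^T\e\ge\mu\|\e\|^2$. Inserting these three inequalities into \eqref{eq:square} and taking expectations yields
\begin{equation}\label{eq:rec}
x_{m+1}\le q(\kappa)\,x_m+\eta^2C,
\end{equation}
with $\kappa=\gD$ and $C=(\phi(b)+2L^2\delta^2)\gD$. The bound on $\eta$ gives $q(\kappa)<1$, and also $q(\kappa)\ge0$ because $\eta\mu\le1/2$. By the upper bound in \eqref{eq:sandwich} and the geometric series,
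\begin{equation}\label{eq:close}
\E F(\w_{m+1})-F(\w^*)\le\frac L2x_{m+1}\le\frac L2\,q(\kappa)^{m+1}x_0+\frac{\eta LC}{2\mu-4\eta L^2\kappa}.
\end{equation}
This is \eqref{eq:thmD}. \hfill$\square$

\section{Proof of Theorem \ref{thm:ana}}\label{app:ana}

\emph{Part (a):} Write $\hat\g=\g+\sum_k\alpha_k(s_k-1)\g_k+\bar{\mathbf{z}}$. Given the past, the last two terms are centered and independent. So \eqref{eq:cs} with $a_k=s_k-1$ and Lemma~\ref{lem:mom} give
\begin{equation}\label{eq:A1}
\E_m\|\hat\g\|^2\le\|\g\|^2+\gA S+\varphi .
\end{equation}
Let $\mathbf{b}_k=\nabla F_k(\w^*)$. Then $\|\mathbf{b}_k\|\le L\delta$ and $\|\g_k-\mathbf{b}_k\|\le L\|\e\|$. Moreover $\sum_k\alpha_k\mathbf{b}_k=\mathbf{0}$, so $\g=\sum_k\alpha_k(\g_k-2\mathbf{b}_k)$. Convexity of $\|\cdot\|^2$ and the parallelogram law now give
\begin{equation}\label{eq:A2}
S+\|\g\|^2\le\sum_k\alpha_k\big(\|\g_k\|^2+\|\g_k-2\mathbf{b}_k\|^2\big)
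=2\sum_k\alpha_k\big(\|\g_k-\mathbf{b}_k\|^2+\|\mathbf{b}_k\|^2\big)\le2L^2(\|\e\|^2+\delta^2).
\end{equation}
Inserting \eqref{eq:A1}, \eqref{eq:A2}, and Lemma~\ref{lem:co} into \eqref{eq:square}, we obtain
\[
\E_m\|\w_{m+1}-\w^*\|^2\le q(\gA)\|\e\|^2+\eta^2\big(\varphi+2L^2\delta^2\gA\big)+\frac{\eta\varepsilon}{L^2}\|\g\|^2 .
\]
As $\varepsilon\le0$, this gives \eqref{eq:rec} with $\kappa=\gA$ and $C=\varphi+2L^2\delta^2\gA$. The bound on $\eta$ gives $q(\gA)<1$, and the identity
\begin{equation}\label{eq:id}
q(\gA)+\eta\varepsilon=(1-\eta L)^2+\eta^2L^2\gA
\end{equation}
gives $q(\gA)\ge0$. Hence \eqref{eq:close} applies, and it is \eqref{eq:thmA}.

\emph{Part (b):} Take $K=N=1$, $\rho=1$, and $\gth=\ln(1+\gA)$, which realizes the prescribed value of $\gA$. Let $F(\w)=\frac L2\|\w\|^2$, $\delta=0$, and $\|\w_0\|=1$, and choose $\zeta$ by \eqref{eq:zeta} with $\gamma=L$. Assumptions 1--3 hold, and the first round respects both the gradient level $\gamma$ and the peak power. We have $\w_1=(1-\eta Ls_1)\w_0-\eta\bar{\mathbf{z}}$, where $s_1$ has mean $1$ and variance $\gA$. By \eqref{eq:id},
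\[
\E F(\w_1)-F(\w^*)=\frac L2\big(q(\gA)+\eta\varepsilon+\eta^2\varphi\big).
\]
As $P_{\max}\to\infty$, we have $\varphi\to0$, and the right side of \eqref{eq:thmA} at $m=0$ tends to $\frac L2q(\gA)$. Since $\varepsilon>0$, the bound fails for all sufficiently large $P_{\max}$. For example, with $L=\mu=1$, $\gA=0.1$, and $\eta=4$, the true gap is at least $5.3$, while the bound tends to $0.1$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{chen} M. Chen, Z. Yang, W. Saad, C. Yin, H. V. Poor, and S. Cui, ``A joint learning and communications framework for federated learning over wireless networks,'' \emph{IEEE Trans. Wireless Commun.}, vol.~20, no.~1, pp.~269--283, 2021.

\bibitem{zheng} S. Zheng, C. Shen, and X. Chen, ``Design and analysis of uplink and downlink communications for federated learning,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, no.~7, pp.~2150--2167, 2021.

\bibitem{wang} Y. Wang, Y. Xu, Q. Shi, and T.-H. Chang, ``Quantized federated learning under transmission delay and outage constraints,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~40, no.~1, pp.~323--341, 2022.

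\bibitem{zhu} G. Zhu, Y. Wang, and K. Huang, ``Broadband analog aggregation for low-latency federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, vol.~19, no.~1, pp.~491--506, 2020.

\bibitem{csi} J. Yao, Z. Yang, W. Xu, D. Niyato, and X. You, ``Imperfect CSI: A key factor of uncertainty to over-the-air federated learning,'' \emph{IEEE Wireless Commun. Lett.}, vol.~12, no.~12, pp.~2273--2277, 2023.

\bibitem{yao} J. Yao, W. Xu, Z. Yang, X. You, M. Bennis, and H. V. Poor, ``Wireless federated learning over resource-constrained networks: Digital versus analog transmissions,'' arXiv:2405.17759, 2024.

\bibitem{icc} J. Yao, W. Xu, Z. Yang, X. You, M. Bennis, and H. V. Poor, ``Digital versus analog transmissions for federated learning over wireless networks,'' in \emph{Proc. IEEE ICC}, 2024, arXiv:2402.09657.

\bibitem{abrar} M. F. Ul Abrar and N. Michelusi, ``Biased federated learning under wireless heterogeneity,'' arXiv:2503.06078, 2025.

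\bibitem{dahl} M. Dahl, Z. Chen, and E. G. Larsson, ``A unified framework for unbiased non-coherent over-the-air computation,'' arXiv:2605.28453, 2026.

\bibitem{bach} F. Bach and E. Moulines, ``Non-asymptotic analysis of stochastic approximation algorithms for machine learning,'' in \emph{Proc. NIPS}, 2011.

\bibitem{needell} D. Needell, N. Srebro, and R. Ward, ``Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm,'' \emph{Math. Program.}, vol.~155, pp.~549--573, 2016.

\bibitem{gower} R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, and P. Richt\'arik, ``SGD: General analysis and improved rates,'' in \emph{Proc. ICML}, 2019, arXiv:1901.09401.

\bibitem{khaled} A. Khaled and P. Richt\'arik, ``Better theory for SGD in the nonconvex world,'' arXiv:2002.03329, 2020.

\bibitem{cortild} D. Cortild, L. Ketels, J. Peypouquet, and G. Garrigos, ``Bias-optimal bounds for stochastic gradient descent,'' arXiv:2505.17965, 2025.

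\bibitem{fednova} J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, ``Tackling the objective inconsistency problem in heterogeneous federated optimization,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{rodio} A. Rodio, F. Faticanti, O. Marfoq, G. Neglia, and E. Leonardi, ``Federated learning under heterogeneous and correlated client availability,'' arXiv:2301.04632, 2023.

\bibitem{nguyen} L. M. Nguyen, P. H. Nguyen, M. van Dijk, P. Richt\'arik, K. Scheinberg, and M. Tak\'a\v{c}, ``SGD and Hogwild! Convergence without the bounded gradients assumption,'' in \emph{Proc. ICML}, 2018.

\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Boston, MA: Kluwer, 2004.

\end{thebibliography}

\end{document}
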